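\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}

\title{A doubly logarithmic bound on the loss of the quaternion\\ $\mathcal S$-procedure for small-gain constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the rows and columns of a quaternion matrix $M$ be split into $m$ blocks, and consider the $m$ small-gain constraints $|(Mx)_i|\ge\gamma|x_i|$. We prove that their semidefinite relaxation overestimates the largest $\gamma$ that admits a nonzero solution by a factor of at most $C\log\log(m+2)$, whatever the sizes of the blocks. In the complex domain the same factor is the gap between the structured singular value and its upper bound, and it can be a power of $m$. For constraints of this form we deduce an approximate $\mathcal S$-procedure, approximate solutions of rank two for complex data and rank four for real data, and a bicriteria bound for well-posed quaternion quadratic programs.
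\end{abstract}

\section{Introduction}

Quaternion models in signal and image processing lead to optimization problems with quaternion variables \cite{FMB}. When the constraints are quadratic and nonconvex, the basic tool is the $\mathcal S$-procedure or its dual, the semidefinite programming (SDP) relaxation. Its strength depends on the scalars. The rank-one decomposition of Sturm and Zhang \cite{SZ} shows that the procedure is lossless for one real constraint, and that of Huang and Zhang \cite{HZ} does so for two complex constraints. He, Jiang and Zhu \cite{HJZ} reached four constraints in the quaternion domain. Applications usually have far more constraints, so one would like to know whether the quaternion advantage survives as their number grows.

We study this question for the constraints that arise in robust stability analysis. Split the rows and columns of $M$ into $m$ blocks, write $x_i$ for the $i$th block of $x$, and put
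\begin{equation}\label{munu}
\mu(M)=\max\{\gamma:\ \exists\,x\ne0\ \ \forall i\ \ |(Mx)_i|\ge\gamma|x_i|\},\qquad
\nu(M)=\inf_D\|DMD^{-1}\|,
\end{equation}
where $D$ is a positive scalar on each block. In the complex domain, $\mu$ is Doyle's structured singular value for $m$ full blocks, and $\nu\ge\mu$ is the bound that the $\mathcal S$-procedure provides \cite{Doyle,PD}. For blocks of size one, $\mu$ is also Rump's sign-complex spectral radius \cite{Rump,TZ}. Megretski \cite{Meg} showed that the complex ratio $\nu/\mu$ grows at most linearly, and Treil \cite{Treil} proved that it is unbounded. Randomized rounding, as in \cite{SYZ}, gives a power of $m$ in each of the three domains. We know of no better published bound for quaternions.

Our main result is that $\nu(M)\le C\log\log(m+2)\,\mu(M)$ for every quaternion matrix, where $C$ is an absolute constant. In contrast, the complex ratio can be at least of order $\sqrt{m/\log m}$. The result also says something new about complex data. Bercovici, Foias and Tannenbaum \cite{BFT} showed that the gap closes when $M$ is replaced by sufficiently many copies of itself. We find that two copies already reduce it to $O(\log\log m)$. It is essential that the right-hand sides in \eqref{munu} are disjoint blocks of variables. Our constant is large, the proof gives no efficient algorithm, and we do not know whether the factor $\log\log m$ is necessary.

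Section \ref{pre} fixes the notation and collects standard facts. Section \ref{main} contains the main theorem and its proof. Sections \ref{range}, \ref{sproc} and \ref{qcqp} give its implications for the joint numerical range, the $\mathcal S$-procedure and quadratically constrained quadratic programming (QCQP).

\section{Preliminaries}\label{pre}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $A^H$ for the conjugate transpose, and $\oint$ for the mean over $\theta\in[0,2\pi]$. The letter $C$ denotes absolute constants that may change from line to line. We use basic facts about subharmonic functions freely \cite{Ran}. Adding zero rows or columns to a block changes neither $\mu$ nor $\nu$, so we assume that the diagonal blocks are square.

\subsection{Quaternion Matrices as Complex Matrices}

We identify $\Q^n$ with $\C^{2n}$ by letting complex scalars act on the right. The inner product $\langle\cdot,\cdot\rangle$ of $\C^{2n}$ is linear in its second argument. Right multiplication by the quaternion unit $\boldsymbol j$ is a conjugate-linear isometry $J$. It preserves each block, and $Jx\perp x$. The quaternion matrices are exactly the complex matrices fixed by the involution $A^\sharp=JAJ^{-1}$. The symbol $\ii$ always denotes the complex scalar, so $(\ii A)^\sharp=-\ii A^\sharp$.

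Let $\cZ_r$ be the set of complex block-diagonal matrices of norm at most $r$, and let $\cD_r\subset\cZ_r$ consist of the quaternion ones. Every $Z\in\cZ_r$ equals $\Delta_1+\ii\Delta_2$ with $\Delta_1,\Delta_2\in\cD_r$. Moreover,
\begin{equation}\label{map}
|w_i'|\le r|w_i|\ \text{ for all }i\quad\Longrightarrow\quad w'=\Delta w\ \text{ for some }\Delta\in\cD_r .
\end{equation}
Indeed, take the quaternion matrix $\Delta_i=w_i'w_i^H/|w_i|^2$, or $\Delta_i=0$ if $w_i=0$.

\subsection{Feedback and Scaling}

Definition \eqref{munu} applies to any complex block matrix $G$ on $\C^{2n}$. For block-diagonal $Z$ put
\[
G[Z]=G(I-ZG)^{-1}.
\]
This is defined if $\|Z\|<1/\mu(G)$, and $w=G[Z]v$ is the unique solution of $w=G(v+Zw)$. That equation gives
\begin{equation}\label{feed}
G[Z][Z']=G[Z+Z'],\qquad \frac{d}{dt}\Big|_{t=0}G[Z+t\phi]=G[Z]\phi G[Z],\qquad
\frac1{\mu(G[Z])}\ge\frac1{\mu(G)}-\|Z\|.
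\end{equation}

A vector $\psi\in\C^m$ acts on block $i$ as the scalar $\psi_i$. Put $G^{(\psi)}=e^\psi Ge^{-\psi}$, so that $G^{(\psi)}[Z]=G[Z]^{(\psi)}$. The norm of $G^{(\psi)}$ depends only on $\operatorname{Re}\psi$, and its logarithm is convex by the three-lines theorem. The function $\nu(G)=\inf_{\rho\in\R^m}\|G^{(\rho)}\|$ is upper semicontinuous.

\begin{lemma}\label{hol}
Let $A(z)$ be holomorphic near the closed unit disc. Let $b$ be a continuous function on the unit circle with $\nu(A(z))<e^{b(z)}$. Then some polynomial $\psi:\C\to\C^m$ satisfies $\|A(z)^{(\psi(z))}\|<e^{b(z)}$ on the circle. If $b$ is constant and $A(\bar z)=A(z)^\sharp$, then $\psi$ can be chosen with real coefficients. Moreover, $\log\nu(A(z))$ is subharmonic.
\end{lemma}

\begin{proof}
A constant real scaling works near each point of the circle. By convexity, a partition of unity yields a continuous real scaling $\rho(z)$ that works everywhere. In the symmetric case, replace it by $(\rho(z)+\rho(\bar z))/2$. Now approximate $\rho$ by a trigonometric polynomial $\operatorname{Re}\psi$, using only cosines in the symmetric case. Finally, $\log\nu(A(0))\le\log\|A(0)^{(\psi(0))}\|\le\oint b$. Taking the infimum over $b$ gives the submean inequality, and the same argument applies on every smaller disc.
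\end{proof}

\subsection{Balanced Matrices and Gaussian Vectors}

Gaussian vectors are complex, centered and circularly symmetric. If $\xi$ is Gaussian and $\E|\xi|^2=\sigma^2>0$, then
\begin{equation}\label{gauss}
\E|\xi|^4\le2\sigma^4,\qquad \Pr(|\xi|\le t\sigma)\le e\,\E e^{-|\xi|^2/(t\sigma)^2}\le et^2 .
\end{equation}
We call $G$ \emph{balanced} if $\|G\|=\nu(G)=1$ and the directed graph of its nonzero blocks is strongly connected. The next lemma restates the usual optimality condition for $\nu$; compare \cite{PD}.

\begin{lemma}\label{bal}
\textup{(a)} If $\nu(G)>0$, then some principal block submatrix of $G/\nu(G)$ becomes balanced after a real scaling.

\textup{(b)} If $G$ is balanced, then the sublevel sets of $\rho\mapsto\|G^{(\rho)}\|$ are compact modulo constant vectors, and there is a Gaussian pair $(\xi,\eta)$ with
\begin{equation}\label{stat}
G\xi=\eta,\qquad G^H\eta=\xi,\qquad \E|\xi_i|^2=\E|\eta_i|^2=\sigma_i^2,\qquad\sum_i\sigma_i^2=1 .
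\end{equation}

\textup{(c)} Every $G$ satisfies $\nu(G)\le5m\,\mu(G)$.
\end{lemma}

\begin{proof}
Scaling can make the blocks between different strongly connected components arbitrarily small. Hence one component has the same $\nu$ as $G$. Inside a component, each nonzero block $G_{ij}$ bounds $\rho_i-\rho_j$ from above on a sublevel set. This proves the compactness, and (a) follows.

For balanced $G$, the one-sided derivative of the scaled norm at $0$ in the direction $\rho$ is the maximum of $\sum_i\rho_i(|y_i|^2-|x_i|^2)$ over unit vectors with $Gx=y$ and $G^Hy=x$. It is nonnegative for every $\rho$. So finitely many such pairs $(x^a,y^a)$ and convex weights $p_a$ satisfy $\sum_ap_a(|y_i^a|^2-|x_i^a|^2)=0$ for all $i$. Take $(\xi,\eta)=\sum_a\sqrt{p_a}\,g_a(x^a,y^a)$ with independent standard Gaussians $g_a$.

For (c) we may assume that $G$ is balanced. By \eqref{gauss}, Markov's inequality and a union bound, some realization with $\xi\neq0$ has $|\eta_i|\ge\sigma_i/\sqrt{3em}$ and $|\xi_i|\le\sqrt{3m}\,\sigma_i$ for all $i$. Since $3\sqrt e<5$, the claim follows.
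\end{proof}

\section{The Quaternion Scaling Theorem}\label{main}

In the complex domain, Doyle \cite{Doyle} proved that $\mu=\nu$ for $m\le3$. In the quaternion domain, the convexity theorem for five forms in \cite{HJZ} gives $\mu=\nu$ for $m\le5$. For large $m$, the following two examples show what cannot be expected. They are included only for comparison. The first takes the idea of using the planar Cauchy kernel from Treil \cite{Treil}.

\begin{example}\label{cauchy}
Let $z_1,\dots,z_m$ be the points of the grid $\{1,\dots,\sqrt m\}^2\subset\C$. Put $M_{ij}=1/(z_i-z_j)$ and $M_{ii}=0$. Since $M^\top=-M$, the convex function $\log\|M^{(\rho)}\|$ is even. Hence
\[
\nu(M)=\|M\|\ge\frac{|z^\top M\mathbf 1|}{|z||\mathbf 1|}\ge\frac{m-1}{2\sqrt{2m}} .
\]
Inserting a point $z$ between consecutive points $a,b$ of a cycle multiplies the product of the entries along the cycle by $1/(a-z)-1/(b-z)$. These factors sum to zero around the cycle, so cycles of length at least three cancel in every principal minor. Thus the principal minors $p_S$ of $I-\operatorname{diag}(\delta)M$ satisfy
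\[
p_S=p_{S\setminus i}+\sum_{j\in S\setminus i}\delta_i\delta_j(z_i-z_j)^{-2}p_{S\setminus\{i,j\}} .
\]
If $\|\delta\|_\infty^2\sum_{j\ne i}|z_i-z_j|^{-2}\le1/4$ for all $i$, induction gives $|p_S/p_{S\setminus i}-1|\le1/2$, and no minor vanishes. So vectors $x\in\C^m$ achieve only $\gamma=O(\sqrt{\log m})$ in \eqref{munu}.
\end{example}

\begin{example}
Let the unit vectors $a_1,\dots,a_m\in\Q^2$ form an $O(m^{-1/4})$-net of the quaternion projective line. The constraints $|a_i^Hx|\ge\gamma|x|$ force $\gamma=O(m^{-1/4})$ when $x\ne0$, whereas their relaxation has the solution $X=I$ for $\gamma=1/\sqrt2$. Thus the loss can be a power of $m$ even over $\Q$ if the right-hand sides share variables.
\end{example}

When the variables are quaternions and the blocks are disjoint, the loss almost disappears.

\begin{theorem}\label{thm}
There is an absolute constant $C_0$ such that every quaternion matrix $M$, with rows and columns split into $m$ blocks of arbitrary sizes, satisfies
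\[
\mu(M)\le\nu(M)\le L_m\,\mu(M),\qquad L_m=C_0\log\log(m+2).
\]
Here $\mu(M)$ is defined by \eqref{munu} with quaternion vectors $x$.
\end{theorem}

The first inequality follows by adding the squared constraints with positive weights. For the second, by homogeneity, we fix a quaternion matrix $M$ with $\mu(M)\le1/10$ and show that $\nu(M)\le C\log\log(m+2)$.

The proof has four steps. Steps 1 and 2 bound $\nu(M[Z])$ by a power of $\log m$ on a complex ball of fixed radius. Step 3 shows that $\nu(M[Z])$ must grow at a definite rate near every quaternion point. Step 4 compares these two facts. The quaternion structure is exploited in Step 1 and in Lemma \ref{grow}.

\subsection*{Step 1: one scaling for all small feedbacks}

The following lemma has no complex analogue. For a scalar function such as $e^{Nz}$, all circle means of the logarithmic modulus about $0$ vanish.

\begin{lemma}\label{jensen}
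There is an absolute constant $r_0\in(0,1/32)$ with the following property. For all $\Delta\in\cD_{r_0}$ and all $i,j$, there is $Z\in\cZ_1$, whose blocks vanish wherever those of $\Delta$ do, such that
\[
\oint\log\|M[e^{\ii\theta}Z]_{ij}\|\ \ge\ \log\|M[\Delta]_{ij}\| .
\]
\end{lemma}

\begin{proof}
Assume that $M[\Delta]_{ij}\ne0$, and let $v$ be a unit vector in block $j$ on which this matrix attains its norm. Let $f(Z)$ be the logarithm of the norm of $M[Z]_{ij}$ restricted to the complex span of $v$ and $Jv$. The function $f$ is plurisubharmonic, and $f(Z)=\log|(M[Z]v)_i|$ for quaternion $Z$.

Let $B$ be the maximum of $\oint f(e^{\ii\theta}Z)$ over the matrices $Z$ allowed in the statement. It is finite, and it is attained by upper semicontinuity. Write $\Delta=r_0\Delta_1$ and $g(z)=f(z\Delta_1)-B$. It suffices to prove that $g(r_0)\le0$.

On the disc $|z|<1/16$ write $g=u-p$, where $u$ is the Poisson integral of $g$ and $p\ge0$ is a Green potential. Put $T=-u(0)\ge0$. The mean of $g$ on the unit circle is nonpositive, so by Jensen's formula the Riesz mass of $g$ in the small disc is at most $CT$. Hence $\int_0^rp(s)\,ds\le CTr\log(1/r)$ for $r\le1/32$. We shall show that
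\begin{equation}\label{slope}
|u'(s)|\le C\,(T+p(s))\qquad(0\le s\le1/32).
\end{equation}
It then follows that $g(r_0)\le u(r_0)\le-T+CTr_0\log(1/r_0)$, which is nonpositive for a small absolute $r_0$.

Fix $s$ with $p(s)<\infty$, and put $w=M[s\Delta_1]v$. Then $Jw=M[s\Delta_1]Jv$. Let $P$ be the block-diagonal orthogonal projection whose $l$th block has range $\C w_l$. On the unit bidisc define
\[
h(a,b)=f\big(\Delta_1(a(I-P)+bP)\big)-B,
\]
so that $h(z,z)=g(z)$. Start at $(a,b)=(s,s)$. Since $(I-P)w=0$, changing $a$ does not change the image $w$ of $v$. Since $PJw=0$, changing $b$ does not change the image $Jw$ of $Jv$. Therefore
\begin{equation}\label{cross}
h(a,s)\ge g(s),\qquad h(s,b)\ge g(s).
\end{equation}

The circular mean $h^\circ(q)=\oint h(e^{\ii\theta}q)$ is plurisubharmonic and nonpositive, and it equals $-T$ at $(1/16,1/16)$. The submean inequality on the ball of radius $7/8$ about this point gives $\int_{|q|<3/4}|h^\circ|\le CT$. Testing against a radial cutoff shows that the Laplacian of $h$ has mass at most $CT$ on $|q|<1/2$.

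Let $\tilde h$ be the convolution of $h$ with a fixed smooth radial probability density supported in $|q|<1/8$. On $|q|<1/4$, this function is plurisubharmonic, majorizes $h$, and has nonpositive circular means. Its Laplacian is at most $CT$, so its Laplacian along each complex line lies in $[0,CT]$.

On the circle $|z|=1/16$, the difference $\tilde h(z,z)-g(z)$ is nonnegative with mean at most $T$. Inside the circle, $\tilde h(z,z)-u(z)$ is the Poisson integral of this difference minus a Green potential of density at most $CT$. Thus $\tilde h(z,z)-u(z)$ and its gradient are bounded by $CT$ for $|z|\le1/32$. In particular, $\tilde h(s,s)-g(s)\le CT+p(s)$.

By \eqref{cross}, the function $a\mapsto\tilde h(a,s)-g(s)$ is nonnegative on $|a-s|\le1/8$. Its Laplacian lies in $[0,CT]$, so Harnack's inequality bounds its gradient at $s$ by $C(T+p(s))$. The same holds in the variable $b$. Adding the two derivatives bounds the derivative of $\tilde h(z,z)$ at $s$, and \eqref{slope} follows.
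\end{proof}

\begin{lemma}\label{common}
There is $\rho\in\R^m$ such that $\|M[Z]^{(\rho)}\|\le(2m)^6$ for all $Z\in\cZ_{r_0}$.
\end{lemma}

\begin{proof}
Let $K_{ij}=\max_{Z\in\cZ_{r_0}}\|M[Z]_{ij}\|$. This maximum is attained in $\cD_{r_0}$. Indeed, if $w=M[Z]v$, then \eqref{map} gives $\Delta\in\cD_{r_0}$ with $\Delta w=Zw$, and hence $w=M[\Delta]v$.

Call an index $l$ \emph{relevant} to the edge $e=(i,j)$ if $K_{il}K_{lj}\ge K_{ij}/(2m)$. By the derivative formula in \eqref{feed}, setting the irrelevant blocks of a quaternion maximizer to zero changes $M[\Delta]_{ij}$ by at most $K_{ij}/2$. Lemma \ref{jensen} therefore gives $Z_e\in\cZ_1$, supported on the relevant blocks, with
\begin{equation}\label{edge}
\oint\log\|M[e^{\ii\theta}Z_e]_e\|\ge\log(K_e/2).
\end{equation}

Consider a closed walk with $p$ edges, counted with multiplicity, and weight $W=\prod_eK_e>0$. Suppose first that each index is relevant to at most three of its edges. Take independent uniform angles $\theta_e$ and put $Z=\sum_ee^{\ii\theta_e}Z_e\in\cZ_3$. By \eqref{feed} and Lemma \ref{bal}(c), $\nu(M[Z])\le m$. Products along closed walks are invariant under scaling, so $\prod_e\|M[Z]_e\|\le m^p$. On the other hand, \eqref{edge} and the submean inequality in the other angles give $\E\log\|M[Z]_e\|\ge\log(K_e/2)$. Hence $W\le(2m)^p$. This case includes all walks with $p\le3$.

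We now show by induction that $W\le(2m)^{5p-12}$ for every $p\ge3$. In the case just treated this holds because $5p-12\ge p$. Otherwise some index $l$ is relevant to two edges that are not consecutive on the walk. Route both edges through $l$ and split the walk there. This produces closed walks with weights $W_1,W_2$ and lengths $p_1,p_2\in[3,p-1]$, where $p_1+p_2=p+2$. Thus
\[
W\le(2m)^2W_1W_2\le(2m)^{2+5(p+2)-24}=(2m)^{5p-12}.
\]

So the edge weights $\log(K_{ij}/(2m)^5)$ have nonpositive sum on every closed walk. Let $\rho_j$ be their largest sum on a possibly empty walk ending at $j$. Then $e^{\rho_i-\rho_j}K_{ij}\le(2m)^5$ for all $i,j$, which implies the assertion.
\end{proof}

\subsection*{Step 2: from a polynomial bound to a polylogarithmic one}

\begin{lemma}\label{logK}
Let $G$ be a complex block matrix and $K\ge e$. If $G[Z]$ is defined and $\|G[Z]\|\le K$ for all $Z\in\cZ_1$, then $\nu(G)\le1000(\log K)^6$.
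\end{lemma}

\begin{proof}
Call a norm $N$ \emph{monotone} if $N(\phi x)\le N(x)$ for all $\phi\in\cZ_1$. We use the same letter for the induced operator norm. Put
\[
\kappa(r)=\inf_{N\text{ monotone}}\ \max_{Z\in\cZ_r}N(G[Z]).
\]
This function is nondecreasing, and $\kappa(1)\le K$.

We first show that $\kappa(0)\ge\nu(G)/70$. By Lemma \ref{bal}(a) we may assume for this purpose that $G$ is balanced. We use the truncation proof of Grothendieck's inequality; see \cite{Pis} for that inequality. Fix a vector $v$. Let $\Gamma$ be the maximum of $\operatorname{Re}\langle y,Gx\rangle$ subject to $|x_i|\le|v_i|$ and $|y_i|\le\sigma_i$. Let $\Gamma'$ be the maximum of its expectation over random pairs that satisfy these bounds in mean square.

Only second moments matter, so a Gaussian pair attains $\Gamma'$. Discard each of its blocks when it exceeds six times its bound. By \eqref{gauss}, the discarded parts satisfy the mean-square bounds multiplied by $\sqrt2/6$. Hence $\Gamma'\le36\Gamma+(\sqrt2/3)\Gamma'$, and so $\Gamma'\le70\Gamma$. Now take $y=\eta$ and $x_i=|v_i|\xi_i/\sigma_i$, with $x_i=0$ if $\sigma_i=0$. By \eqref{stat}, this gives $\Gamma'\ge\sum_i\sigma_i|v_i|$. Thus for every $v$ some $\phi\in\cZ_1$ satisfies
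\[
\sum_i\sigma_i|(G\phi v)_i|\ge\frac1{70}\sum_i\sigma_i|v_i| .
\]
Iterating shows that $N(G)\ge1/70$ for every monotone $N$.

Next we show that
\begin{equation}\label{double}
\kappa(r)^2\le r^{-1/2}\kappa(5r)^{3/2}\qquad(0<r\le1/5).
\end{equation}
Let $N$ be monotone with $N(G[Z])\le A$ on $\cZ_{5r}$. Given $Z_\pm\in\cZ_r$, let $Z(z)$ be the affine function with $Z(\pm1)=Z_\pm$. It lies in $\cZ_{4r}$ for $|z|\le3$. Take a vector $v$ and a linear functional $\ell$, both of norm one with respect to $N$. Put $u(z)=\ell G[Z(z)]$ and $w(z)=G[Z(z)]v$. Then
\[
S(z,z'):=\sum_l|u_l(z)||w_l(z')|=\max_{\phi\in\cZ_1}|u(z)\phi w(z')|\le A^2 .
\]
By \eqref{feed} and Cauchy's estimate, we also have $S(z,z)\le A/r$.

The harmonic measures of the points $\pm1$ on the circle $|z|=3$ have the form $(\omega+\omega_\pm)/2$, where $\omega$ is uniform and $\omega_\pm$ are probability measures. Since $\log|u_l|$ and $\log|w_l|$ are subharmonic, Jensen's inequality gives
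\[
|u_l(1)||w_l(-1)|\le\Big(\int|u_l||w_l|\,d\omega\Big)^{1/2}\Big(\int|u_l|\,d\omega_+\int|w_l|\,d\omega_-\Big)^{1/2}.
\]
Summing over $l$ and using Cauchy--Schwarz, we obtain $N(G[Z_+]\phi G[Z_-])\le B^2$ for all $\phi\in\cZ_1$, where $B^2=r^{-1/2}A^{3/2}$. The norm
\[
N'(x)=\max\Big\{N(x),\ B^{-1}\max_{Z\in\cZ_r,\ \phi\in\cZ_1}N(G[Z]\phi x)\Big\}
\]
is monotone and satisfies $N'(G[Z])\le B$ on $\cZ_r$. This proves \eqref{double}.

By \eqref{double}, the function $a(r)=\log(r\kappa(r))$ satisfies $a(5r)\ge\frac43a(r)$. We may assume that $r_1=70e/\nu(G)\le1$, and then $a(r_1)\ge1$. Let $q$ be the largest integer with $5^qr_1\le1$. Then $(4/3)^q\le\log K$. Since $(4/3)^6>5$, we get $1/r_1\le5(\log K)^6$, as required.
\end{proof}

Apply Lemma \ref{logK} to $G=(r_0/2)M[Z]^{(\rho)}$, with $\rho$ from Lemma \ref{common}. The result is
\begin{equation}\label{polylog}
\nu(M[Z])\le\Lambda^*:=C(\log 2m)^6\qquad\text{for all }Z\in\cZ_{r_0/2},
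\end{equation}
where we choose $C$ so that $\Lambda^*\ge e$.

\subsection*{Step 3: growth near a quaternion point}

All constants in this step are independent of $m$ and of the block sizes. The difficulty is that a nearly optimal scaling may destroy any one given singular pair. We construct a bounded number of approximate singular pairs that no such scaling can destroy simultaneously. Throughout this step, the random variable $s$ has density $4e^{-4s}$ on $(0,\infty)$.

\begin{lemma}\label{robust}
There is an absolute constant $c_0\in(0,1)$ with the following property. For every $\delta>0$ there are $k\in\mathbb N$ and $\beta>0$ such that every balanced $G$ admits $k$ pairs of unit vectors $(x^a,y^a)$ with $\sum_i|x_i^a||y_i^a|\ge c_0$ and
\[
\min_{a\le k}\ \E_s\big|1-\langle y^a,G^{(\ii s\rho)}x^a\rangle\big|\le\delta\qquad\text{for all }\rho\in\cP:=\{\rho\in\R^m:\|G^{(\rho)}\|\le e^\beta\}.
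\]
\end{lemma}

The proof uses mutual information to control a choice that depends on the data, an idea familiar from \cite{RZ}. Besides the chain rule and the data processing inequality, we need two published facts.
\begin{itemize}
\item If $\E|e_j|^2\le1$ for $j\le l$, and $z$ is an independent standard Gaussian vector in $\C^l$, then $I(e;e+\varepsilon z)\le l\log(1+\varepsilon^{-2})$ \cite{CT}.
\item A law with relative entropy $h$ with respect to the standard Gaussian law can be transported to it, by the triangular (Knothe) map, with mean squared displacement at most $2h$ \cite{Tal}.
\end{itemize}

\begin{proof}
Take $(\xi,\eta)$ from \eqref{stat}. For $F\in\C^m$ put
\[
T_F(x,y)=(GFx-Fy,\ G^HFy-Fx).
\]
This linear map has norm at most $2$ when all $|F_i|\le1$.

\emph{(i) Scalings chosen independently of $(\xi,\eta)$.} For $\rho\in\cP$ let $g(z)=\E\langle\eta,G^{(z\rho)}\xi\rangle$. By \eqref{stat}, $g(0)=1$ and $g'(0)=0$. The function $u=1-\operatorname{Re}(e^{-\beta z}g)$ is bounded, harmonic and nonnegative on the strip $0\le\operatorname{Re}z\le1$. For real $z$ it equals $\beta z+O(z^2)$. The harmonic measure of a point $z\in(0,1)$ has density
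\begin{equation}\label{poisson}
\frac{\sin\pi z}{2(\cosh\pi t-\cos\pi z)}
\end{equation}
at $\ii t$. Divide the Poisson formula by $z$ and let $z\downarrow0$. Fatou's lemma gives $\pi\int_0^\infty u(\ii t)e^{-\pi t}dt\le\beta$. Also,
\[
\E|T_{e^{-\ii t\rho}}(\xi,\eta)|^2\le4(1-\operatorname{Re}g(\ii t))\le4u(\ii t)+4\beta t\qquad(t\ge0).
\]
Now take $\rho^0,\dots,\rho^p\in\cP$ and independent copies $s_0,\dots,s_p$ of $s$. Their sum $t$ has density at most $C_pe^{-\pi t}$, where $C_p$ denotes a constant that depends only on $p$. The sum is independent of $\sum_l(s_l/t)\rho^l$, which lies in the convex set $\cP$. Consequently
\begin{equation}\label{slow}
\E|T_\Theta(\xi,\eta)|^2\le C_p\beta\qquad\text{for }\Theta=\prod_{l=0}^pe^{-\ii s_l\rho^l}.
\end{equation}

\emph{(ii) Scalings with a known law.} Let $\mathsf P$ be a finitely supported law on $\cP$. Let $F=e^{-\ii s\rho}$, where $\rho\sim\mathsf P$ is independent of $s$. Let $\Theta$ now be a product of $p$ independent copies of $F$, independent of $(\xi,\eta)$. Let $\mathbf x=((x^a,y^a))_{a\le k}$ consist of $k$ independent Gaussian pairs, each with the covariance of $(\Theta\xi,\Theta\eta)$. We let $T_F$ act on each pair, and write $\|Y\|_*=(\E|Y|^2/k)^{1/2}$. We claim that for \emph{every} coupling of $F$ with $\mathbf x$, and every $\varepsilon\in(0,1)$,
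\begin{equation}\label{coupled}
\|T_F\mathbf x\|_*\le\sqrt{C_p\beta}+C\sqrt\varepsilon+C(1-\varepsilon^2)^{p/2}+C\sqrt{\frac{p\log(1+\varepsilon^{-2})}k}.
\end{equation}

The vector $\mathbf x$ vanishes on blocks with $\sigma_i=0$, so we consider only the other indices $i$. Let $\lambda_1\ge\dots\ge\lambda_q>0$ be the nonzero eigenvalues of the matrix $(\sigma_i\sigma_l\E F_i\bar F_l)$. They sum to one. Diagonalization gives
\[
F_i=\sum_{j\le q}\Phi_{ij}e_j,\qquad\sum_j|\Phi_{ij}|^2=1,\qquad\sum_j\lambda_j^{-1}\Phi_j\Phi_j^H\preceq\operatorname{diag}(\sigma_i^{-2}),
\]
where the $e_j$ are orthonormal random variables and $\Phi_j=(\Phi_{ij})_i$ is deterministic.

Write $(\xi,\eta)=Lg$ with $g$ standard Gaussian. We may realize the pairs as
\[
(x^a,y^a)=\sum_{\alpha\in\{1,\dots,q\}^p}\Phi_{\alpha_1}\cdots\Phi_{\alpha_p}Lg^a_\alpha,
\]
where the $g_\alpha^a$ are independent copies of $g$ and each $\Phi_j$ acts blockwise on both members of a pair. Collect into $\Gamma_j$ all $g_\alpha^a$ with $\max\alpha=j$. Then $\mathbf x=\mathbf x(\Gamma)=\sum_jA_j\Gamma_j$ for deterministic linear maps $A_j$.

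If $\max\alpha=j$, then one of the $p$ entries of $\alpha$ equals $j$. Hence, on each pair,
\[
A_jA_j^H\preceq p\,(\Phi_j\Phi_j^H)\circ(\E FF^H)^{\circ(p-1)}\circ LL^H,
\]
where $\circ$ is the blockwise Schur product. The $i$th diagonal block of $LL^H$ has trace $2\sigma_i^2$. The Schur product theorem therefore gives $\sum_j\lambda_j^{-1}A_jA_j^H\preceq2pI$. Equivalently,
\begin{equation}\label{weights}
|\mathbf x(\Gamma)-\mathbf x(\Gamma')|^2\le2p\sum_j\lambda_j|\Gamma_j-\Gamma_j'|^2\qquad\text{for all }\Gamma,\Gamma'.
\end{equation}

Let $\tau_i$ be the least $\tau$ with $\sum_{j>\tau}|\Phi_{ij}|^2\le\varepsilon^2$. Let $Q_j$ be the projection onto the blocks with $\tau_i\le j$, and put $\tilde{\mathbf x}(\Gamma)=\sum_jQ_jA_j\Gamma_j$. In block $i$ this omits the terms with $\max\alpha<\tau_i$. Since $\sum_{j<\tau_i}|\Phi_{ij}|^2\le1-\varepsilon^2$, every standard Gaussian family $\Gamma$ satisfies
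\begin{equation}\label{trunc}
\|\mathbf x(\Gamma)-\tilde{\mathbf x}(\Gamma)\|_*^2\le2(1-\varepsilon^2)^p .
\end{equation}

Put $\tilde e_j=e_j+\varepsilon z_j$ with new independent standard Gaussians $z_j$. Let $\tilde F_i$ be the point of the closed unit disc nearest to $\sum_{j\le\tau_i}\Phi_{ij}\tilde e_j$. Then $\E|F_i-\tilde F_i|^4\le4\,\E|F_i-\tilde F_i|^2\le8\varepsilon^2$. By Cauchy--Schwarz and \eqref{gauss}, under any coupling,
\begin{equation}\label{noise}
\|T_F\mathbf x-T_{\tilde F}\mathbf x\|_*\le C\sqrt\varepsilon .
\end{equation}

Let $\mathcal F_j$ be generated by $\tilde e_{\le j}$ and $\Gamma_{<j}$. The expected relative entropy of the law of $\Gamma_j$ given $\mathcal F_j$, with respect to the standard Gaussian law, is $I_j=I(\Gamma_j;\tilde e_{\le j}\mid\Gamma_{<j})$. For every $l$, the chain rule and the first quoted fact give
\[
\sum_{j\le l}I_j\le I(\Gamma_{\le l};\tilde e_{\le l})\le I(e_{\le l};\tilde e_{\le l})\le l\log(1+\varepsilon^{-2}).
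\]
Summation by parts yields $\sum_j\lambda_jI_j\le\log(1+\varepsilon^{-2})$.

Apply the second quoted fact conditionally on $\mathcal F_j$. It gives a standard Gaussian $\Gamma_j'$ that is independent of $\mathcal F_j$, is a function of $\tilde e_{\le j}$ and $\Gamma_{\le j}$, and satisfies $\E|\Gamma_j-\Gamma_j'|^2\le2I_j$. Thus $\Gamma'$ is a standard Gaussian family, and by \eqref{weights},
\begin{equation}\label{move}
\|\mathbf x(\Gamma)-\mathbf x(\Gamma')\|_*^2\le4p\log(1+\varepsilon^{-2})/k .
\end{equation}

The matrix $B_j=T_{\tilde F}Q_jA_j$ involves only those $\tilde F_i$ with $\tau_i\le j$, so it is $\mathcal F_j$-measurable. Hence $T_{\tilde F}\tilde{\mathbf x}(\Gamma')=\sum_jB_j\Gamma_j'$ is a sum of martingale differences, with second moment $\sum_j\E\tr B_jB_j^H$. The second moment is the same if $\Gamma'$ is replaced by a standard Gaussian family $\Gamma''$ independent of everything else. Combining this identity with \eqref{trunc}, \eqref{noise} and \eqref{move}, we see that $\|T_F\mathbf x(\Gamma)\|_*$ exceeds $\|T_F\mathbf x(\Gamma'')\|_*$ by at most the last three terms of \eqref{coupled}. Finally, by independence and \eqref{slow},
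\[
\|T_F\mathbf x(\Gamma'')\|_*^2=\E|T_{F\Theta}(\xi,\eta)|^2\le C_p\beta,
\]
where $F$, $\Theta$ and $(\xi,\eta)$ are independent. This proves \eqref{coupled}.

\emph{(iii) Arbitrary scalings.} Given $\gamma>0$, choose $\varepsilon,p,k,\beta$ in this order so that the right side of \eqref{coupled} is at most $\gamma$. Put
\[
W(\rho,\mathbf x)=\frac1k\sum_a\E_s|T_{e^{-\ii s\rho}}(x^a,y^a)| .
\]
Adding a constant to $\rho$ does not change $W$. By Lemma \ref{bal}(b), there is a finite set $\cP_0\subset\cP$ that is $\gamma$-dense in $\cP$ in the maximum norm, modulo constants.

Given $\mathbf x$, choose $\rho\in\cP_0$ with probability proportional to $|\cP_0|^{W(\rho,\mathbf x)/\gamma}$. The conditional mean of $W(\rho,\mathbf x)$ is then within $\gamma$ of its maximum over $\cP_0$. If $\mathbf x$ is built from a law $\mathsf P$ on $\cP_0$ as in (ii), the law of this $\rho$ depends continuously on $\mathsf P$. By Brouwer's theorem, it equals $\mathsf P$ for some $\mathsf P$. For that law, \eqref{coupled} applies to the chosen $\rho$ and gives $\E\max_{\cP_0}W\le2\gamma$. Hence $\E\sup_\cP W\le3\gamma$.

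Call a pair $(x,y)$ \emph{good} if $|x|^2+|y|^2\le20$ and $\sum_i|x_i||y_i|\ge1/200$. By \eqref{gauss}, the sum of $\sigma_i^2$ over the blocks with $|x_i^a||y_i^a|<\sigma_i^2/100$ has mean at most $2e/100$. Markov's inequality shows that each pair is good with probability at least $3/4$. So there is a realization in which at least half of the pairs are good and $\sup_\cP W\le9\gamma$. For every $\rho\in\cP$, one of its good pairs has $\E_s|T_F(x,y)|\le18\gamma$, where $F=e^{-\ii s\rho}$.

A good pair has $|x|\ge1/900$. Also $\big||x|-|y|\big|\le|T_F(x,y)|$, since $\|G\|=1$. Therefore
\[
\Big|1-\frac{\langle Fy,GFx\rangle}{|x||y|}\Big|\le\frac{2|T_F(x,y)|}{|x|}\le1800\,|T_F(x,y)| .
\]
Normalize the good pairs, repeat some of them to obtain $k$ pairs, and take $\gamma$ small. The lemma follows with $c_0=1/2000$.
\end{proof}

\begin{lemma}\label{test}
There are absolute constants $k\in\mathbb N$, $t\in(0,1/8)$ and $\beta\in(0,1/20)$ with the following property. For every balanced $G$ there are $\phi^1,\dots,\phi^k\in\cD_1$ such that every real $\rho$ with $\|G^{(\rho)}\|\le e^\beta$ satisfies $\max_a\|G^{(\rho)}[\ii t\phi^a]\|>e^\beta$.
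\end{lemma}

\begin{proof}
Put $t=c_0/8$, and define $z_0\in(0,1)$ by $2^{1-z_0}=1+c_0t/4$. Apply Lemma \ref{robust} with a small $\delta$. Its conclusion persists when $\beta$ is decreased. By \eqref{map} we can choose $\phi^a\in\cD_1$ with $\langle x^a,\ii\phi^ay^a\rangle=\sum_i|x_i^a||y_i^a|\ge c_0$.

Given $\rho$, take the index $a$ supplied by Lemma \ref{robust} and drop it from the notation. The function $h(z)=\langle y,G^{(z\rho)}x\rangle$ satisfies $|1-h|\le3$ on the strip $0\le\operatorname{Re}z\le1$. By \eqref{poisson}, the harmonic measure of $z_0$ dominates $c_1$ times the law of $\ii s$, for an absolute $c_1>0$. The function $\log(|1-h|/3)$ is subharmonic and nonpositive, so Jensen's inequality gives $|1-h(z_0)|\le3\delta^{c_1}$.

The matrix $G'=G^{(z_0\rho)}$ has norm at most $e^\beta$. Hence $|G'x-y|^2$ and $|G'^Hy-x|^2$ are at most $e^{2\beta}-1+6\delta^{c_1}$. We also have $\|G'[\ii t\phi]-G'-\ii tG'\phi G'\|\le2t^2$. For small absolute $\delta$ and $\beta$, it follows that
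\[
\|G'[\ii t\phi]\|\ge\operatorname{Re}\langle y,G'[\ii t\phi]x\rangle\ge1+c_0t/2 .
\]
If $\|G^{(\rho)}[\ii t\phi]\|\le e^\beta$, then $\|G[\ii t\phi]\|\le2$ and convexity give $\|G'[\ii t\phi]\|\le(1+c_0t/4)e^\beta$. This is impossible for small $\beta$.
\end{proof}

\begin{lemma}\label{grow}
Let $\beta$ be as in Lemma \ref{test}. There is an absolute constant $R$ with the following property. If $G$ is a quaternion matrix, $\nu(G)=1$, and $G[Z]$ is defined on $\cZ_R$, then $\nu(G[Z])\ge e^{\beta/2}$ for some $Z\in\cZ_R$.
\end{lemma}

\begin{proof}
If $Z$ is supported on a set of blocks, then feedback by $Z$ commutes with passing to the principal submatrix on that set. So by Lemma \ref{bal}(a) we may assume that $G$ is balanced.

Take $k,t,\phi^a$ from Lemma \ref{test}. Put $\varepsilon=(e^\beta-e^{\beta/2})/4$ and $z_a=\varepsilon a/k$. Fix real polynomials $p_1,\dots,p_k$ with $p_a(z_b)=0$ and $p_a'(z_b)=\delta_{ab}/\varepsilon$ for all $a,b$. Let
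\[
Z(z)=\sum_ap_a(z)\phi^a,\qquad R=\max_{|z|\le2}\sum_a|p_a(z)| .
\]
Suppose that the conclusion fails. Since $G$ and the $\phi^a$ are quaternion matrices, $G[Z(\bar z)]=G[Z(z)]^\sharp$. Lemma \ref{hol} and the maximum principle give a polynomial $\psi$ with \emph{real} coefficients such that $A(z)=G[Z(z)]^{(\psi(z))}$ has norm at most $e^{\beta/2}$ in the unit disc. By Cauchy's estimate, $\|A'\|\le2$ on $[0,\varepsilon]$.

Put $G_a=A(z_a)=G^{(\psi(z_a))}$, so that $\|G_a-G_1\|\le2\varepsilon$. Fix $a$ and put $\chi=-\varepsilon\psi'(z_a)$. By \eqref{feed},
\[
\|G_a\phi^aG_a-(\chi G_a-G_a\chi)\|=\varepsilon\|A'(z_a)\|\le2\varepsilon .
\]
Since $\chi$ is real, the matrices $U(\tau)=G_a^{(\ii\tau\chi)}$ are unitarily similar to $G_a$ for real $\tau$. Since $\chi$ commutes with $\phi^a$, the last inequality gives $\|U'-\ii U\phi^aU\|\le2\varepsilon$.

The function $V(\tau)=G_1[\ii\tau\phi^a]$ solves $V'=\ii V\phi^aV$ exactly. Both $U$ and $V$ have norm at most $2$ on $[0,t]$, so Gronwall's inequality gives
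\[
\|U(t)-V(t)\|\le(2\varepsilon+2\varepsilon t)e^{4t}\le4\varepsilon .
\]
Thus $\|G_1[\ii t\phi^a]\|\le e^{\beta/2}+4\varepsilon=e^\beta$ for every $a$. This contradicts Lemma \ref{test} with $\rho=\psi(z_1)$.
\end{proof}

\subsection*{Step 4: completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm}]
We may assume that $\nu(M)\ge1$. We select a base point as in Zalcman's rescaling argument \cite{Zal}. Put $r=r_0/2$, and let $\Delta_0$ maximize $(r-\|\Delta\|)\,\nu(M[\Delta])$ over $\cD_r$. Write $d=r-\|\Delta_0\|$ and $\Lambda=\nu(M[\Delta_0])$. Then $d\Lambda\ge r\nu(M)$, and in particular $\Lambda\ge1$. With $\varepsilon=1-e^{-\beta/8}$, maximality gives
\begin{equation}\label{real}
\nu(M[\Delta_0+\Delta])\le e^{\beta/8}\Lambda\qquad(\Delta\in\cD_{\varepsilon d}).
\end{equation}

Put $\lambda=\beta/(8\log\Lambda^*)$. Let $Z\in\cZ_{\lambda\varepsilon d/2}$, and write $Z=\Delta_1+\ii\Delta_2$ with $\Delta_1,\Delta_2\in\cD_{\lambda\varepsilon d/2}$. By Lemma \ref{hol}, the function
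\[
z\mapsto\log\nu(M[\Delta_0+\Delta_1+z\Delta_2/\lambda])
\]
is subharmonic on the upper half of the unit disc. By \eqref{real}, it is at most $\log\Lambda+\beta/8$ on the diameter. By \eqref{polylog}, it is at most $\log\Lambda^*$ on the arc. At $z=\ii\lambda$ the arc has harmonic measure $(4/\pi)\arctan\lambda\le2\lambda$. Hence
\[
\nu(M[\Delta_0+Z])\le e^{3\beta/8}\Lambda\qquad(Z\in\cZ_{\lambda\varepsilon d/2}).
\]

The quaternion matrix $G=M[\Delta_0]/\Lambda$ has $\nu(G)=1$ and $G[Z]=M[\Delta_0+Z/\Lambda]/\Lambda$. Lemma \ref{grow} therefore forces $\Lambda\lambda\varepsilon d/2<R$. We conclude that
\[
\nu(M)\le\frac{d\Lambda}r\le\frac{2R}{\lambda\varepsilon r}\le C\log\Lambda^*\le C\log\log(m+2).\qedhere
\]
\end{proof}

\section{The Joint Numerical Range}\label{range}

He, Jiang and Zhu \cite{HJZ} proved that every value of five quaternion Hermitian forms at a matrix $X\succeq0$ is also their value at a single vector. For the $2m$ forms $|x_i|^2$ and $|(Mx)_i|^2$, Theorem \ref{thm} gives an approximate substitute that holds for every $m$. It also applies to real and complex data.

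\begin{theorem}\label{rank}
Let $M$ be a matrix over $\mathbb F\in\{\R,\C,\Q\}$ with $m$ row and column blocks, and let $\gamma\ge0$. Suppose that a nonzero $X\succeq0$ over $\mathbb F$ satisfies
\[
\tr(MXM^H)_{ii}\ge\gamma^2\tr X_{ii}\qquad(i=1,\dots,m).
\]
Then the same inequalities, with $\gamma/L_m$ in place of $\gamma$, have a nonzero solution $X'\succeq0$ over $\mathbb F$. Its rank is one if $\mathbb F=\Q$, at most two if $\mathbb F=\C$, and at most four if $\mathbb F=\R$.
\end{theorem}

\begin{proof}
Regard $M$ as a quaternion matrix. Adding the inequalities with weights $e^{2\rho_i}$ gives $\|M^{(\rho)}\|\ge\gamma$ for every $\rho$, so $\nu(M)\ge\gamma$. Theorem \ref{thm} provides a quaternion vector $x\ne0$ with $|(Mx)_i|\ge\gamma|x_i|/L_m$ for all $i$. Over $\Q$ take $X'=xx^H$. Over $\C$ write $x=u+v\boldsymbol j$ with complex $u,v$, and take $X'=uu^H+vv^H$. Over $\R$ use the four real components of $x$ in the same way.
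\end{proof}

By Lemma \ref{bal}, the hypothesis holds with $\gamma=\nu(M)$, so $\nu(M)$ is the value of the SDP relaxation. Example \ref{cauchy} shows that the complex rank two cannot be lowered to one.

\section{S-Procedure}\label{sproc}

Under the Slater condition, the quaternion $\mathcal S$-procedure is lossless for four arbitrary Hermitian constraints \cite{HJZ}. For small-gain constraints, we can allow any number of them at the price of the factor in Theorem \ref{thm}. Let $M$ be a quaternion matrix with blocks numbered $0,\dots,m$, and put
\[
F_\gamma(x)=\gamma^2|x_0|^2-|(Mx)_0|^2,\qquad G_{i,\gamma}(x)=|(Mx)_i|^2-\gamma^2|x_i|^2\quad(i=1,\dots,m).
\]

\begin{theorem}
Suppose that $F_1(x)>0$ for every quaternion vector $x\ne0$ with $G_{1,1}(x)\ge0,\dots,G_{m,1}(x)\ge0$. Put $L=L_{m+1}$. Then there are $\tau_1,\dots,\tau_m>0$ such that
\[
F_L(x)-\sum_{i=1}^m\tau_iG_{i,L}(x)>0\qquad\text{for all }x\ne0 .
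\]
\end{theorem}

\begin{proof}
The hypothesis says that $\mu(M)<1$. By Theorem \ref{thm}, $\|M^{(\rho)}\|<L$ for some real $\rho$, and we may assume that $\rho_0=0$. With $\tau_i=e^{2\rho_i}$, the assertion reads $|e^\rho Mx|^2<L^2|e^\rho x|^2$.
\end{proof}

\section{Quaternion Quadratically Constrained Quadratic Optimization}\label{qcqp}

For four constraints satisfying the Slater condition, the SDP relaxation of a quaternion QCQP is exact \cite{HJZ}. We consider the following problem with arbitrarily many constraints, where all data are quaternion and $x=(x_1,\dots,x_m)$ is split into blocks:
\[
v(r)=\sup\big\{|A_0x+b_0|^2:\ |x_i|^2\le r^2|A_ix+b_i|^2,\ i=1,\dots,m\big\}.
\]
It computes the worst output of a linear system with $m$ uncertain components, each of gain at most $r>0$. We call the problem \emph{well posed} at $r$ if the homogeneous constraints $|x_i|\le r|A_ix|$ force $x=0$. With $B_i=[\,b_i\ \ A_i\,]$, its SDP relaxation is
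\[
w(r)=\sup\big\{\tr B_0XB_0^H:\ X\succeq0,\ X_{00}=1,\ \tr X_{ii}\le r^2\tr B_iXB_i^H,\ i=1,\dots,m\big\}.
\]

\begin{theorem}
If the problem is well posed at $r$, and $L=L_{m+1}$, then
\[
L^{-2}\,w(r/L)\le v(r)\le w(r).
\]
\end{theorem}

\begin{proof}
The second inequality holds because $w$ is a relaxation. Let $X$ be feasible for $w(r/L)$, with objective value $L^2\kappa^2$ for some $\kappa>0$. Let $M$ have the block rows $B_0/\kappa,rB_1,\dots,rB_m$. Then $X$ satisfies the hypothesis of Theorem \ref{rank} with $m+1$ blocks and $\gamma=L$. So there is $(t,x)\ne0$ with
\[
|A_0x+b_0t|\ge\kappa|t|,\qquad |x_i|\le r|A_ix+b_it|\quad(i=1,\dots,m).
\]
Well-posedness excludes $t=0$. Hence $xt^{-1}$ is feasible for $v(r)$, and its objective value is at least $\kappa^2$.
\end{proof}

\end{document}
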